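# A Sharp Computation–Communication Threshold for Deterministic Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a distributed system save gradient evaluations by sending more bits? We study deterministic protocols in which $M$ machines, connected to a coordinator, minimize the average of their 1-Lipschitz convex functions over the unit ball of $\mathbb R^D$. For large $D$ and accuracy $M^{3/2}/D\le\epsilon\le c/\sqrt{MD}$, we determine the optimal total number of subgradient calls, up to logarithmic factors, on both sides of a threshold. For every budget between $CMD/\epsilon$ and $D^2$ bits, it is $\tilde\Theta(MD)$. From $CD^2\log^3D$ bits on, it is $\tilde\Theta(D)$. Here $c$ and $C$ are absolute constants. Additional communication therefore saves almost no computation until about $D^2$ bits are available, and then saves a factor of about $M$.

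## 1 Introduction

When training data are spread over $M$ machines, learning amounts to solving

$$\min_{x\in X} f(x),\qquad f(x)=\frac1M\sum_{m=1}^M f_m(x),$$

where only machine $m$ can evaluate $f_m$. The machines pay for the gradients they compute and for the bits they exchange.

Quantization reduces the second cost [Seide et al., 2014, Alistarh et al., 2017]. Kunstner [2017] showed that quantizing differences of gradients preserves linear convergence. His report closes by asking how communication trades against computation, and suggests that an algorithm could be tuned to their relative prices. Answering this requires knowing how many gradient evaluations the best protocol needs for a given number of bits.

We answer the question for deterministic protocols and Lipschitz convex losses, at accuracies $M^{3/2}/D\le\epsilon\le c/\sqrt{MD}$ and budgets of at least $CMD/\epsilon$ bits. There is a trade-off, and up to logarithmic factors it consists of a single jump. Three bounds establish this.

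- Every such protocol that sends at most $D^2$ bits makes $\Omega(MD)$ oracle calls. This is our main contribution.
- A protocol that pools all oracle answers makes $\tilde O(D)$ calls in total and sends $\tilde O(D^2)$ bits. This matches the number of calls needed for a single function.
- A protocol that keeps oracle answers local makes $\tilde O(MD)$ calls and sends $O(MD/\epsilon)$ bits.

Computation means oracle calls, and other arithmetic is not counted. Unlike in Kunstner's report, the losses need not be smooth or strongly convex. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(MD/\epsilon)$.

The rest of the paper is arranged as follows.

**Section 2** sets up the problem and proves a fact about inscribed ellipsoids.

**Section 3** defines the distributed model and reviews earlier work.

**Section 4** states the threshold theorem and proves the three bounds.

**Section 5** discusses what remains open.

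Appendix A constructs a subroutine used by both algorithms. Appendix B collects standard facts.

## 2 Background on Convex Optimization

### 2.1 Problem definition

Let $X$ be the Euclidean unit ball of $\mathbb R^D$. Each $f_m:\mathbb R^D\to\mathbb R$ is convex and 1-Lipschitz. An *oracle call* to $f_m$ at $x$ returns $f_m(x)$ and a subgradient at $x$. We write $x^*$ for a minimizer of $f$ on $X$, and $f^*=f(x^*)$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point $x\in X$ with $f(x)-f^*\le\epsilon$.

### 2.2 Cutting-plane methods

For one function, cutting-plane methods find an $\epsilon$-solution in $O(D\log(2/\epsilon))$ calls. The factor $D$ is necessary.

**Theorem 1** (Oracle complexity of one function (Nemirovski and Yudin [1983]))**.**
*There is $c>0$ such that, for $\epsilon\le c/\sqrt D$, every deterministic method needs at least $cD$ calls in the worst case to find an $\epsilon$-solution for a 1-Lipschitz convex function on $X$.*

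Our algorithms build on the inscribed-ellipsoid method of Tarasov et al. [1988]. For a compact convex set $P$, let $v_P(z)$ be the largest volume of an ellipsoid contained in $P$ and centered at $z$. Given a normalizing constant $v_0>0$, define

$$\psi_P(z)=\log\frac{v_0}{v_P(z)},$$

with $\psi_P=+\infty$ outside the interior of $P$. This function increases when $P$ shrinks, and is lower semicontinuous by compactness. It is convex, since averaging the centers and the positive definite axis matrices of two inscribed ellipsoids gives an inscribed ellipsoid, and $\log\det$ is concave.

We need a version of the classical volume reduction that allows an added convex term.

**Lemma 2** (Progress of a cut)**.**
*Let $G$ be convex with values in $\mathbb R\cup\{+\infty\}$, and let $\tau>0$. Suppose that $z$ minimizes $G+\tau\psi_P$, with finite value $\Phi$. If $P'\subseteq P$ is compact and convex and $z\notin P'$, then $G+\tau\psi_{P'}\ge\Phi+\tau/9$ everywhere.*

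**Proof:** Scale so that $\tau=1$. Take $z'$ at which $G+\psi_{P'}$ has finite value $\Phi+\Delta$. After an affine change of variables, $z=0$ and its largest ellipsoid in $P$ is the unit ball $\mathbb B$. Write the largest ellipsoid at $z'$ in $P'$ as $z'+S\mathbb B$, with $S$ positive definite. Let $s$ be the smallest eigenvalue of $S$.

*Case $s\le1/2$.* The ellipsoid $z'/2+\frac12(I+S)\mathbb B$ lies in $P$. The minimality of $z$ and the convexity of $G$ give

$$\Delta\ge\log\frac{\det((I+S)/2)^2}{\det S}\ge\log\frac{(1+s)^2}{4s}\ge\log\frac98 .$$

*Case $s>1/2$.* Consider a half-space $\langle a,\cdot\rangle\le b$ containing $P$, and put $t=\langle a,z'\rangle/2$. Then $\|a\|\le b$ and $\|Sa\|\le b-2t$. Hence $b-t\ge0$ and

$$a^\top Sa+t^2\le b(b-2t)+t^2=(b-t)^2.$$

So $P$ contains $z'/2+(S+z'z'^\top/4)^{1/2}\mathbb B$, which gives $\Delta\ge\log(1+z'^\top S^{-1}z'/4)$. Since $0\notin P'$, we have $z'^\top S^{-2}z'\ge1$. Therefore $z'^\top S^{-1}z'\ge s$, and again $\Delta\ge\log(9/8)$.

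Finally, $\log(9/8)>1/9$. □

## 3 Previous Work on Computation and Communication

### 3.1 Distributed problem definition

We use the coordinator model, as in Ghadiri et al. [2024].

**Definition 3** (Protocol)**.**
*A coordinator, which has no oracle, repeatedly chooses a machine and sends it a message. That machine calls its own oracle as often as it wishes, and replies. Messages are nonempty binary strings. The actions of each participant are deterministic, measurable functions of the messages and oracle answers it has received. The coordinator must output an $\epsilon$-solution for all functions and oracles as in Section 2.1.*

*$\mathrm{Calls}(B)$ is the smallest worst-case total number of oracle calls among protocols that always send at most $B$ bits.*

Bits are counted in both directions, and a message to several machines is charged once per recipient. Memory and the number of rounds are unrestricted.

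### 3.2 Earlier results

**Quantized methods.** Compression of differences underlies the method of Kunstner [2017], DIANA [Mishchenko et al., 2019] and EF21 [Richtárik et al., 2021]. Carrying rounding errors into later messages appears in Seide et al. [2014]. Our local algorithm uses both ideas.

**Nonsmooth methods.** Communication sliding uses $O(1/\epsilon)$ rounds of real vectors and $O(M/\epsilon^2)$ calls [Lan et al., 2020, Scaman et al., 2018]. The stochastic subgradient method uses $O(1/\epsilon^2)$ calls, which is at least of order $MD$ in our range. A cutting-plane method applied to $f$ uses $\tilde O(MD)$ calls and $\tilde O(MD^2)$ bits.

The closest algorithmic work is that of Dong et al. [2022] and Ghadiri et al. [2024], who combine barriers with outer approximations of the individual epigraphs. If $f_m$ depends on $D_m$ coordinates, they obtain $\tilde O(\sum_mD_m)$ calls and $\tilde O(\sum_mD_m^2)$ blackboard bits, with logarithmic dependence on $1/\epsilon$. For functions of all coordinates, this is again $\tilde O(MD)$ calls.

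**Lower bounds.** Tsitsiklis and Luo [1987] and Korhonen and Alistarh [2021] bound bits alone. Arjevani and Shamir [2015] bound rounds. Woodworth et al. [2021] relate rounds to noisy oracle calls, and Acharya et al. [2021] limit the bits retained from each oracle answer. In our model, oracle answers are exact and each machine keeps them in full.

The closest lower bounds concern memory. Marsden et al. [2022] combine a Nemirovski function with a barrier that forces queries towards the kernel of a random matrix. They show that finding many independent vectors near this kernel requires either many stored bits or many queries. Blanchard et al. [2023] make the construction adaptive against deterministic methods. We borrow the hidden kernel, this dichotomy and the use of adaptivity from these two papers.

### 3.3 Issue with the known hard functions

Those constructions order their linear pieces by additive offsets and scale them far below the barrier. This forces high accuracy: Blanchard et al. [2023] take $\epsilon=D^{-4}$. We know of no protocol that reaches such an accuracy with $D^2$ bits, so a bound on the calls of such protocols could be vacuous.

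To prove a trade-off, we need hard functions at $\epsilon\gg M/D$. The construction below has no offsets between its linear pieces. Each stage has its own barrier, which vanishes on all earlier queries and has exponentially many facets.

## 4 Main Contribution

**Theorem 4** (Computation–communication threshold)**.**
*There are absolute constants $c,C,D_0>0$ such that, whenever $D\ge D_0$ and*

$$\frac{M^{3/2}}{D}\le\epsilon\le\frac{c}{\sqrt{MD}},$$

*the deterministic protocols of Definition 3 satisfy*

$$\begin{aligned}
cMD\le\mathrm{Calls}(B)&\le CMD\log^2D&&\text{if }\ CMD/\epsilon\le B\le D^2,\\
cD\le\mathrm{Calls}(B)&\le CD\log^2D&&\text{if }\ B\ge CD^2\log^3D.
\end{aligned}$$

The range of accuracies is nonempty for $M$ up to a constant times $D^{1/4}$.

For intuition, suppose that all machines share an unknown subspace of dimension $D/2$, and that each must make about $D/M$ successive moves close to it. A machine can learn the subspace from its own oracle in about $D$ calls. Alternatively, someone who knows the subspace can describe each move to it in about $D$ bits. Over all machines, the first option costs $MD$ calls and the second costs $D^2$ bits. The lower bound shows that no protocol avoids both costs.

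### 4.1 Lower bound

**Theorem 5** (Few bits force every machine to repeat the work)**.**
*There are absolute constants $c,D_0>0$ with the following property. If $D\ge D_0$, $M\le\sqrt D$ and $\epsilon\le c/\sqrt{MD}$, then every deterministic protocol that sends at most $D^2$ bits makes at least $MD/40$ calls on some instance.*

Throughout this section, $D$ is sufficiently large. Suppose that a correct protocol always sends at most $D^2$ bits and makes fewer than $MD/40$ calls. We run it against a randomized adversary.

**Parameters.** Let $\kappa\in(0,1/8)$ be an absolute constant, to be fixed in Lemma 8. Set

$$k=\Big\lfloor\frac D2\Big\rfloor,\quad q=\Big\lfloor\frac k4\Big\rfloor,\quad n=\Big\lfloor\frac{D}{10^5M}\Big\rfloor,\quad \varphi=\frac12\sqrt{\frac nD},\quad \theta=\frac{\kappa\varphi}{\sqrt{8Mn}}=\frac{\kappa}{\sqrt{32MD}}.$$

Split the coordinates of $\mathbb R^k$ into at most $D/n$ blocks of size at most $n$. Let $\mathcal G$ be the union of $1/2$-nets of the unit spheres of these blocks (Trick 12), listed in a fixed order. Every $y\in\mathbb R^k$ has a block of norm at least $\sqrt{n/D}\,\|y\|$, so

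$$|\mathcal G|\le D5^n,\qquad \max_{g\in\mathcal G}\langle g,y\rangle\ge\varphi\|y\|. \tag{1}$$

Draw a $k\times D$ matrix $A$ and vectors $\xi_{m,i}\in\mathbb R^D$, for $m\le M$ and $i\le n$. All their entries are independent $\mathcal N(0,1/D)$.

**The functions.** Each machine has $n$ stages. To *create* stage $i$ of machine $m$, let $Z_{m,i}$ be the span of that machine's queries so far, including a pending one. Let $v_{m,i}$ be the projection of $\xi_{m,i}$ onto $Z_{m,i}^\perp$, and let $\Pi_{m,i}$ be the orthogonal projector onto $(AZ_{m,i})^\perp$. Define

$$\ell_{m,i,g}(x)=\kappa\varphi\langle v_{m,i},x\rangle+\langle g,\Pi_{m,i}Ax\rangle,\qquad h_{m,i}=\max_{g\in\mathcal G}\ell_{m,i,g}.$$

Every $\ell_{m,i,g}$ vanishes on $Z_{m,i}$. Once all stages exist, the function of machine $m$ is

$$f_m=\tfrac13\max\{-\theta,\ h_{m,1},\dots,h_{m,n}\}.$$

**The oracle.** Stage 1 is created at the start, with $Z_{m,1}=\{0\}$. Answering with the *label* $(j,g)$ means returning the value and gradient of $\ell_{m,j,g}/3$. Suppose that machine $m$ has $i<n$ stages and queries $x$.

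- If $\max_{j\le i}h_{m,j}(x)\ge0$, answer with the lexicographically first label that attains this maximum.
- Otherwise, create stage $i+1$ and answer with its first label. We say that $x$ *opens* stage $i+1$.

The machine is *released* once it has opened stage $n$ or its $q$-th call has been answered. Its remaining stages are then created, and later calls are answered from $f_m$.

When the protocol outputs $\hat x$, we create the missing stages of all unreleased machines, adding $\hat x$ to the spans used for these stages. Thus $\dim Z_{m,i}\le q$ in all cases. If the protocol exceeds a budget or its next action is undefined, we stop it and take $\hat x=0$.

**Lemma 6** (Consistency)**.**
*With probability $1-o(1)$ as $D\to\infty$, every $f_m$ is convex and 1-Lipschitz, and the run is a complete run of the protocol on these functions.*

**Proof:** A query $x$ made before release belongs to the span used for every stage created afterwards. All linear pieces of those stages vanish at $x$. In both cases of the oracle rule, the returned piece therefore attains the maximum defining $f_m(x)$. It is in fact the lexicographically first piece to do so, so the answers come from a fixed oracle.

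By Trick 13, with probability $1-o(1)$ we have $\|A\|\le2$ and $\|\xi_{m,i}\|^2\le2$ for all $m,i$. Every $\ell_{m,i,g}$ is then 3-Lipschitz. The instance is valid, so the protocol was not stopped early. □

The next lemma shows that one point minimizes all the functions, although they were built adaptively.

**Lemma 7** (A common minimizer)**.**
*With probability $1-o(1)$, we have $f^*=-\theta/3$.*

**Proof:** Condition on $A$. List the vectors $v_{m,i}$ in order of creation as $v_1,\dots,v_{Mn}$, with corresponding $\xi_s$ and $Z_s$. Let $u_s$ be the projection of $v_s$ onto $\ker A$. Given the past, $Z_s$ is fixed and $\xi_s$ is fresh. So $u_s$ is conditionally a centered Gaussian vector with covariance at most $I/D$. Let $U$ be the matrix with columns $u_s$.

**Diagonal of $U^\top U$.** The vectors $u_s$ and $\xi_s$ have the same projection onto $\ker A\cap Z_s^\perp$. This subspace has dimension at least $D-k-q\ge3D/8$. By Trick 13, with probability $1-o(1)$,

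$$1/4\le\|u_s\|^2\le2\quad\text{for all }s. \tag{2}$$

**Off-diagonal part.** Fix a unit vector $\lambda\in\mathbb R^{Mn}$, and let $w_j=\sum_{s\le j}\lambda_su_s$. Then

$$\|w_j\|^2=\sum_{s\le j}\lambda_s^2\|u_s\|^2+2T_j,\qquad T_j=\sum_{s\le j}\lambda_s\langle u_s,w_{s-1}\rangle.$$

Define $T'_j$ like $T_j$, keeping only the terms with $\|w_{s-1}\|^2\le3$. Its increments are conditionally centered Gaussians of variance at most $3\lambda_s^2/D$. By Trick 13,

$$\Pr\Big[\max_j|T'_j|>1/32\Big]\le2e^{-D/6144}.$$

Outside this event and under (2), induction on $j$ gives $T_j=T'_j$ and $\|w_j\|^2\le2+1/16$. The off-diagonal part $O$ of $U^\top U$ then satisfies $|\lambda^\top O\lambda|=2|T_{Mn}|\le1/16$.

Take a union bound over a $1/4$-net of size at most $9^{Mn}\le9^{D/10^5}$. By Trick 12, $\|O\|\le1/8$ with probability $1-o(1)$. With (2), this gives $U^\top U\succeq I/8$.

**The minimizer.** Set

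$$x^*=-\frac{1}{\sqrt{8Mn}}\,U(U^\top U)^{-1}\mathbf 1 .$$

Then $\|x^*\|\le1$, $Ax^*=0$, and $\langle v_s,x^*\rangle=\langle u_s,x^*\rangle=-1/\sqrt{8Mn}$ for all $s$. So every $h_{m,i}(x^*)$ equals $-\theta$, and every $f_m$ attains its lower bound $-\theta/3$ at $x^*$. □

Call a machine *lucky* if it receives at most $4D^2/M$ bits and opens stage $n$ within its first $q$ calls.

**Lemma 8** (No machine is lucky)**.**
*If $\kappa$ is a sufficiently small absolute constant, then with probability $1-o(1)$ no machine is lucky.*

**Proof:** Fix a machine and drop its index. Condition on its vectors $\xi_i$. We may assume that $\|\xi_i\|\le2$ for all $i$, since this holds for all machines together with probability $1-o(1)$.

**What opening a stage requires.** Let $y_i$ be the query that opens stage $i+1$, and let $y_i'$ be its component orthogonal to $Z_i$. Then $h_i(y_i')=h_i(y_i)<0$. By (1),

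$$y_i'\ne0\quad\text{and}\quad\|\Pi_iAy_i'\|\le2\kappa\|y_i'\|. \tag{3}$$

**Scripts.** The *script* of a lucky machine consists of the messages it receives and the labels of its oracle answers, up to the opening of stage $n$. There are at most $4^b$ sequences of nonempty binary strings of total length at most $b$. The base-2 logarithm of the number of possible scripts is therefore at most

$$\frac{8D^2}{M}+q\log_2(n|\mathcal G|+1)\le\frac{8D^2}{M}+3qn\le C_1nD,$$

where $C_1=2\cdot10^6$.

Fix one script. For any matrix $A$, we can *replay* it with this machine alone. We deliver the listed messages and answer successive calls with the listed labels, whether or not they attain the maximum. Stage $i+1$ is created when its index first appears in a label, and the pending query is called $y_i$.

The replay *succeeds* if $y_1,\dots,y_{n-1}$ all occur and satisfy (3). If the machine is lucky, replaying its actual script reproduces its actual queries, so that replay succeeds.

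**A fixed script rarely succeeds.** The replay uses $A$ in two ways. To answer with label $(j,g)$, it needs the product $A^\top(\Pi_jg)$. To create a stage, it needs the products $Az$ for the queries $z$ made so far.

At the moment $y_i$ is issued, the replay has therefore seen only $A$ on $Z_i$, and $A^\top$ on a subspace $\Gamma$ of dimension at most $q$. This history determines $y_i'$. It also determines whether (3) held at all earlier indices, since $y_j'\in Z_i$ for $j<i$.

The subspace $R=(\Gamma+AZ_i)^\perp$ has dimension $p\ge k-2q\ge D/5$. Suppose that $y_i'\neq0$. Since $R\perp\Gamma$ and $y_i'\perp Z_i$, Trick 14 shows that the projection of $Ay_i'/\|y_i'\|$ onto $R$ is conditionally $\mathcal N(0,I_R/D)$. As $R$ lies in the range of $\Pi_i$, the conditional probability of (3) is at most

$$\Pr[\chi^2_p\le4\kappa^2D]\le(20e\kappa^2)^{p/2}\le(8\kappa)^{D/5}.$$

The replay thus succeeds with probability at most $(8\kappa)^{(n-1)D/5}\le(8\kappa)^{nD/10}$.

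**Union bound.** Choose $\kappa$ so that $(8\kappa)^{1/10}\le2^{-C_1-1}$. Summing over scripts and machines gives $M2^{-nD}=o(1)$. □

**Proof of Theorem 5:** Fix an outcome for which the conclusions of Lemmas 6–8 hold. Since $q\ge D/10$, fewer than $M/4$ machines make $q$ or more calls. At most $M/4$ machines receive more than $4D^2/M$ bits. No machine is lucky, so at least $M/2$ machines are never released.

For each of these, $\hat x\in Z_{m,n}$, and so $f_m(\hat x)\ge0$. All other functions are at least $-\theta/3$. Hence

$$f(\hat x)-f^*\ge\frac\theta6>\frac{\kappa}{36\sqrt{MD}}.$$

With $c=\kappa/36$, this contradicts the correctness of the protocol. □

### 4.2 Pooled algorithm

To show that the cost $MD$ is caused by the shortage of bits, we must beat it with more bits. From now on, each machine spends one call to subtract $f_m(0)$, so that $f_m(0)=0$.

Both algorithms use a routine that imitates a sequence of proximal steps while keeping all its cuts. A *$\rho$-cut* of $f_j$ at $x\in X$ is an affine function $a$ with $a\le f_j$ on $X$ and $a(x)\ge f_j(x)-\rho$. One oracle call provides such a cut.

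**Proposition 9** (Lazy proximal steps)**.**
*Let $f_1,\dots,f_J$ be convex and 1-Lipschitz, with $f_j(0)=0$. Fix $\eta\in(0,1]$ and an integer $N\ge1$, and put $\rho=1/(24N^2)$ and $L=\log(1/\rho)$. There is a deterministic routine that answers $N$ adaptively chosen requests $(j_t,\lambda_t)$, where $\|\lambda_t\|\le N$, with points $x_t\in X$. Put $x_0=0$. For every run, there is a number $E\ge0$ such that:*

*(a) for all $u\in X$,*

$$\sum_{t=1}^N\Big[\eta\big(f_{j_t}(x_t)-f_{j_t}(u)\big)+\langle\lambda_t,x_t-u\rangle\Big]\le3-\frac E4;$$

*(b) $\sum_{t=1}^N\|x_t-x_{t-1}\|^2\le12E$;*

*(c) the routine accesses the functions only through $O\big(EL(N+(D+J)L)\big)$ $\rho$-cuts.*

The proof is in Appendix A. Parts (a) and (b) have the form used in optimistic online learning [Rakhlin and Sridharan, 2013]. A convergence proof that bounds $E$ also bounds the number of calls, by (c). In (c), the dimension and the number of functions enter through their sum.

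> **Algorithm 1: Pooled cuts**
>
> **Parameters:** $K=\lceil27\sqrt M/\epsilon\rceil$ and $\sigma=1/48$.
>
> The coordinator runs one routine for all $M$ functions, with $N=KM$ and $\eta=M^{-3/2}$. It obtains each cut from the machine that holds the function.
>
> Let $Y_{0,m}=0$ for all $m$, and $Y_{i,0}=Y_{i,M}=0$ for all $i$.
>
> **For** $i=1,\dots,K$:
> 1. For $m=1,\dots,M$, obtain $x_{i,m}$ from the request $(m,\lambda_{i,m})$, where $\lambda_{i,m}=\sigma(Y_{i-1,m}-Y_{i-1,m-1})$.
> 2. For $1\le m<M$, set $Y_{i,m}=Y_{i-1,m}+x_{i,m}-x_{i,m+1}$.
>
> **Result:** $\hat x=\frac1{KM}\sum_{i,m}x_{i,m}$.

**Theorem 10** (Cost of the pooled algorithm)**.**
*Let $L'=\log(2M/\epsilon)$. Algorithm 1 finds an $\epsilon$-solution with $O(DL'^2+L'M^{3/2}/\epsilon)$ calls in total and $O(DL')$ bits per call.*

**Proof:**

**The linear terms.** Write $\|Y_i\|^2=\sum_m\|Y_{i,m}\|^2$. We have $\sum_m\lambda_{i,m}=0$, and summation by parts gives

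$$\sum_m\langle\lambda_{i,m},x_{i,m}-x^*\rangle=\sigma\langle Y_{i-1},Y_i-Y_{i-1}\rangle=\frac\sigma2\big(\|Y_i\|^2-\|Y_{i-1}\|^2-\|Y_i-Y_{i-1}\|^2\big).$$

The components of $Y_i-Y_{i-1}$ are differences of consecutive answers of the routine. By (b), the sum over $i$ is at least $\frac\sigma2\|Y_K\|^2-E/8$.

**The function values.** Let $S_m=\sum_ix_{i,m}$. Since $S_m-S_{m+1}=Y_{K,m}$, we have $\|S_m-K\hat x\|\le\sqrt M\|Y_K\|$. Convexity and the Lipschitz property give

$$\sum_{i,m}\big(f_m(x_{i,m})-f_m(x^*)\big)\ge KM\big(f(\hat x)-f^*\big)-M^{3/2}\|Y_K\|.$$

**Combining the bounds.** By (a),

$$\frac K{\sqrt M}\big(f(\hat x)-f^*\big)+\frac E8\le3+\|Y_K\|-\frac\sigma2\|Y_K\|^2\le27.$$

Both terms on the left are nonnegative. So $\hat x$ is an $\epsilon$-solution and $E\le216$. Part (c) gives the number of calls, because $L=O(L')$ and $ML'=O(M^{3/2}/\epsilon)$.

**Transmitting a cut.** Let $\delta=\rho/6$, and fix a $\delta$-net of $X$. To get a cut at $x$, the coordinator sends the nearest net point $\tilde x$. The machine calls its oracle at $\tilde x$. It returns the value rounded to a number $\tilde v$ within distance $\delta$, and the subgradient rounded to a nearest net point $\tilde s$. The function

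$$a(y)=\tilde v+\langle\tilde s,y-\tilde x\rangle-3\delta$$

is at most $f_m$ on $X$, and $a(x)\ge f_m(x)-6\delta$. By Trick 12, the exchange takes $O(DL')$ bits. □

### 4.3 Fully quantized local algorithm

We now attain the lower bound with few bits. Each machine runs its own routine, and a dual update with extrapolation, as in Chambolle and Pock [2011], brings the machines to agreement. Rounding running sums makes the errors telescope. Sending differences keeps the messages short.

Let $\Delta$ denote the backward difference in $t$, with all sequences equal to zero for $t\le0$. A receiver can reconstruct a sequence from its third differences $\Delta^3$.

> **Algorithm 2: Local cuts with quantized feedback**
>
> **Parameters:** $N=\lceil104/\epsilon\rceil$, $\sigma=1/96$ and $h=1/\sqrt{DN}$. Brackets $[\cdot]$ denote rounding to the nearest point of $h\mathbb Z^D$.
>
> Each machine runs its own routine, with $J=1$ and $\eta=1$.
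>
> **For** $t=1,\dots,N$:
> 1. Machine $m$ forms $w_{t,m}=x_{t-1,m}+\sum_{s<t}x_{s,m}$ and $R_{t,m}=\sum_{s\le t}w_{s,m}$. It sends $\Delta^3[R_{t,m}]$.
> 2. The coordinator forms $\hat R_t=\big[\frac1M\sum_m[R_{t,m}]\big]$ and sends $\Delta^3\hat R_t$ to every machine.
> 3. Machine $m$ obtains $x_{t,m}$ from the request $\lambda_{t,m}=\sigma(w_{t,m}-\Delta\hat R_t)$.
>
> **Result:** Each machine sends $\frac1N\sum_tx_{t,m}$, rounded to an $\epsilon/2$-net of $X$. The coordinator outputs the mean.

**Theorem 11** (Cost of the local algorithm)**.**
*Algorithm 2 finds an $\epsilon$-solution with $O(1/\epsilon)$ rounds, $O(MD/\epsilon)$ bits, and a total of*

$$O\Big(MD\log^2\frac2\epsilon+\frac M\epsilon\log\frac2\epsilon\Big)$$

*oracle calls.*

**Proof:** A bar denotes an average over machines. Inner products and squared norms of $M$-tuples are also averaged over machines. Define

$$y_{t,m}=x_{t,m}-\bar x_t,\qquad Y_t=\sum_{s\le t}y_s,\qquad e_t=\bar R_t-\hat R_t,\qquad V=\sum_t\|\Delta x_t\|^2.$$

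One rounding causes an error of norm at most $1/(2\sqrt N)$, so $\|e_t\|\le1/\sqrt N$. The requests are

$$\lambda_{t,m}=\sigma(Y_{t-1,m}+y_{t-1,m}+\Delta e_t).$$

Their norms are at most $\sigma(2N+2)\le N$, so Proposition 9 applies. In particular, $V\le12\bar E$.

**The linear terms.** Expanding squares gives

$$\langle Y_{t-1}+y_{t-1},y_t\rangle\ge\tfrac12\big(\|Y_t\|^2-\|Y_{t-1}\|^2-\|\Delta y_t\|^2\big).$$

Summation by parts gives

$$\sum_t\langle\Delta e_t,\bar x_t-x^*\rangle=\langle e_N,\bar x_N-x^*\rangle-\sum_{t<N}\langle e_t,\Delta\bar x_{t+1}\rangle\ge-\frac52-\frac V2.$$

The tuples $y_t$ and $Y_t$ have mean zero, and $\sum_t\|\Delta y_t\|^2\le V$. Therefore

$$\frac1M\sum_{t,m}\langle\lambda_{t,m},x_{t,m}-x^*\rangle\ge\frac\sigma2\|Y_N\|^2-\sigma V-\frac{5\sigma}2\ge\frac\sigma2\|Y_N\|^2-\frac{\bar E}8-1.$$

**Accuracy and calls.** Let $\tilde x=\frac1N\sum_t\bar x_t$. Convexity and the Lipschitz property give

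$$\frac1M\sum_{t,m}\big(f_m(x_{t,m})-f_m(x^*)\big)\ge N\big(f(\tilde x)-f^*\big)-\|Y_N\|.$$

Averaging (a) over the machines, we obtain

$$N\big(f(\tilde x)-f^*\big)+\frac{\bar E}8\le4+\|Y_N\|-\frac\sigma2\|Y_N\|^2\le52.$$

So $\tilde x$ is an $\epsilon/2$-solution. The output lies in $X$, within distance $\epsilon/2$ of $\tilde x$. Moreover $\bar E\le416$, and (c) gives the number of calls.

**Bits.** We have $\Delta^3R_{t,m}=2\Delta x_{t-1,m}-\Delta x_{t-2,m}$, so $\sum_t\|\Delta^3R_t\|^2\le9V$. The same bound holds for $\bar R_t$. Rounding changes each third difference by at most $8/\sqrt N$ in norm.

Each message in the loop is $h$ times an integer vector. In each direction, the squares of all transmitted integers sum to at most

$$2Mh^{-2}(9V+64)=O(MDN).$$

A signed unary code writes an integer $j$ in at most $j^2+2$ bits, so the loop sends $O(MDN)$ bits. The last messages add $O(MD\log(2/\epsilon))$ bits. □

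### 4.4 Comparing the two regimes

**Proof of Theorem 4:** Take $c\le1$ small enough. The assumptions give $M\le D^{1/4}$ and $M^{3/2}/\epsilon\le D$, so all logarithms above are $O(\log D)$. Theorems 5 and 11 give the first line. Theorem 10 gives the upper bound in the second line. For its lower bound, give all machines the same function and apply Theorem 1. □

In the range of Theorem 4, every deterministic protocol with a budget of at least $CMD/\epsilon$ bits is thus matched in both costs, up to logarithmic factors, by one of the two algorithms. Table 1 gives an example.

| | Bits | Total oracle calls |
|---|---|---|
| Cutting planes applied to $f$ | $D^{11/5}$ | $D^{6/5}$ |
| Algorithm 2 | $D^{28/15}$ | $D^{6/5}$ |
| Any deterministic protocol | at most $D^2$ | at least $D^{6/5}$ |
| Algorithm 1 | $D^2\log^3D$ | $D$ |

Table 1: **Costs for $M=D^{1/5}$ and $\epsilon=D^{-2/3}$.** Constants and all other logarithmic factors are omitted.

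## 5 Conclusion

For deterministic nonsmooth optimization in the range of Theorem 4, a shortage of bits forces a constant fraction of the machines to make $\Omega(D)$ calls each. Once about $D^2$ bits are available, $\tilde O(D)$ calls serve the whole system. Tuning a method to the prices of computation and communication, at budgets of at least $CMD/\epsilon$ bits, comes down to choosing between local and pooled cuts.

The adversary relies on determinism, and we do not know whether randomized protocols face the same threshold. It also relies on charging each recipient of a message, so free broadcast may behave differently. We have not treated budgets below $CMD/\epsilon$, and we have matching bounds only in the stated range of accuracies. Finally, both algorithms solve auxiliary convex programs exactly, and we make no claim about their running time.

## References

J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? 2021.

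D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. 2017.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. 2015.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. 2023.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. 2011.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. 2022.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. 2024.

J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. 2021.

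F. Kunstner. Fully quantized distributed gradient descent. Report supervised by M. Jaggi and S. Stich. 2017.

G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. 2020.

C. Lemaréchal, A. Nemirovski, and Y. Nesterov. New variants of bundle methods. 1995.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. 2022.

K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. 2019.

A. Nemirovski and D. Yudin. Problem Complexity and Method Efficiency in Optimization. 1983.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. 2013.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. 2021.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. 2018.

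F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. 2014.

S. Tarasov, L. Khachiyan, and I. Erlikh. The method of inscribed ellipsoids. 1988.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. 1987.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. 2012.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. 2021.

# Appendix

## A Lazy Proximal Steps

We prove Proposition 9. Like Dong et al. [2022], the routine keeps an outer approximation of the epigraphs. It searches over target levels, as in the bundle methods of Lemaréchal et al. [1995].

### A.1 The routine

Points are $z=(x,r)\in\mathbb R^D\times\mathbb R^J$. Let $P_0=X\times[-2,2]^J$ and $\tau=1/((D+J)L)$. Normalize $\psi$ by $v_0=v_{P_0}(0)$. By symmetry and convexity, $\psi_{P_0}\ge\psi_{P_0}(0)=0$.

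The routine keeps a convex set $P$, initially $P_0$. Request $t$ defines the linear function $\ell_t(z)=\eta r_{j_t}+\langle\lambda_t,x\rangle$, and $|2\ell_t|<7N$ on $P_0$. Put

$$F_t(z)=\tfrac12\|x\|^2+\sum_{s\le t}\ell_s(z)+\tau\psi_P(z).$$

Let $\Phi_t$ be the minimum of $F_t$ at the end of request $t$, and let $c_t$ be the $x$-part of a minimizer. Thus $\Phi_0=0$ and $c_0=0$.

During request $t$, write $H=F_{t-1}-\Phi_{t-1}$, always evaluated with the current $P$. Cuts only increase $H$. By strong convexity in $x$, at all times

$$H(z)\ge\tfrac12\|x-c_{t-1}\|^2. \tag{4}$$

> **Test$(s,\beta)$.** Repeat the following steps.
> 1. If $H>\beta$ everywhere on $\{2\ell_t\le s\}$, return *blocked*.
> 2. Let $z=(x,r)$ minimize $H$ on $\{2\ell_t\le s\}$. Obtain a $\rho$-cut $a$ of $f_{j_t}$ at $x$.
> 3. If $a(x)\le r_{j_t}$, *accept* $z$ and return. Otherwise, replace $P$ by $P\cap\{(x',r'):a(x')\le r'_{j_t}\}$.

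> **Algorithm 3: One request**
>
> Set $\beta=1/N$ and $\mathrm{hi}=7N+1/N$. Repeat the following steps.
> 1. Set $\mathrm{lo}=-7N$.
> 2. While $\mathrm{hi}-\mathrm{lo}>1/N$, run Test$(s,\beta)$ with $s=(\mathrm{lo}+\mathrm{hi})/2$. If it is blocked, set $\mathrm{lo}=s$. Otherwise, set $\mathrm{hi}=s$.
> 3. Put $p=\mathrm{hi}-1/N$. If $\min\big(H+(2\ell_t-p)_+\big)<\beta$, stop. Otherwise, double $\beta$.
>
> **Result:** the $x$-part $x_t$ of the last accepted point $z_t$.

### A.2 Proof of Proposition 9

Let $\beta_t$ be the final value of $\beta$ in request $t$, and define

$$E=\sum_{t=1}^N\big(\beta_t+\|c_t-c_{t-1}\|^2\big).$$

**A comparison point.** For $u\in X$, let $z_u$ have $x$-part $(1-\rho)u$ and coordinates $r_j=f_j(u)+4\rho$. Every point $(x,r)$ of $z_u+\rho P_0$ lies in $P_0$. It also satisfies $\|x-u\|\le2\rho$, and so $r_j\ge f_j(u)+2\rho\ge f_j(x)$ for all $j$. No cut removes such a point. Hence, at all times,

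$$\tau\psi_P(z_u)\le\tau(D+J)\log(1/\rho)=1. \tag{5}$$

**The result is well defined.** By (5), the minimum in step 3 stays bounded as $\beta$ doubles, so the request terminates. After step 2 we have $p\le\mathrm{lo}$, and therefore

$$H>\beta\quad\text{on }\{2\ell_t\le p\}. \tag{6}$$

If no point has been accepted, then $p=7N$. In that case (6) covers all of $P_0$, and the stopping test fails. So $z_t$ exists.

**Gain of one request.** At termination,

$$H+(2\ell_t-p)_+\ge\frac{\beta_t-1/N}{2}\quad\text{everywhere}. \tag{7}$$

If $\beta_t=1/N$, this follows from $H\ge0$. Otherwise, the stopping test failed at $\beta_t/2$, and since then $H$ has not decreased and $p$ has not increased.

We claim that (7) also holds without the positive part. The stopping test provides a point where $H+(2\ell_t-p)_+<\beta_t$. By (6), this point satisfies $2\ell_t>p$. The convex set $\{H+2\ell_t-p<\beta_t\}$ contains this point and, by (6), misses the hyperplane $\{2\ell_t=p\}$. So it misses the whole half-space $\{2\ell_t\le p\}$. On the other half-space, (7) applies directly. This proves the claim.

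Since $2\ell_t(z_t)\le p+1/N$, we obtain for all $z$

$$H(z)+2\big(\ell_t(z)-\ell_t(z_t)\big)\ge\frac{\beta_t}2-\frac3{2N}.$$

Average this with (4), and evaluate at a minimizer of $F_t$:

$$\Phi_t-\Phi_{t-1}\ge\ell_t(z_t)+\frac14\big(\beta_t+\|c_t-c_{t-1}\|^2\big)-\frac3{4N}. \tag{8}$$

**Proof of (a).** Sum (8), and use $\Phi_N\le F_N(z_u)$ together with (5):

$$\sum_t\big(\ell_t(z_t)-\ell_t(z_u)\big)+\frac E4\le\frac12+1+\frac34.$$

Acceptance gives $\ell_t(z_t)\ge\eta f_{j_t}(x_t)+\langle\lambda_t,x_t\rangle-\rho$. Also, $\ell_t(z_u)\le\eta f_{j_t}(u)+\langle\lambda_t,u\rangle+(4+N)\rho$. These errors sum to at most $N(5+N)\rho\le1/4$, which proves (a).

**Proof of (b).** When $z_t$ was accepted, $H(z_t)\le\beta_t$. By (4), $\|x_t-c_{t-1}\|^2\le2\beta_t$. So $\|x_1-x_0\|^2\le2\beta_1$, and for $t\ge2$,

$$\|x_t-x_{t-1}\|^2\le3\big(2\beta_t+\|c_{t-1}-c_{t-2}\|^2+2\beta_{t-1}\big).$$

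Summing proves (b).

**Proof of (c).** Within one test, the minimum of $H$ on $\{2\ell_t\le s\}$ starts at a nonnegative value. By Lemma 2, with the constraint included in $G$, every cut that is not followed by acceptance raises it by at least $\tau/9$. The test therefore requests at most $1+9\beta/\tau\le\beta(N+9/\tau)$ cuts.

Each bisection runs $O(L)$ tests, and the values of $\beta$ in request $t$ sum to at most $2\beta_t$. Since $\sum_t\beta_t\le E$, the total is $O(EL(N+1/\tau))$. □

## B Tricks

The facts below are standard. For nets and Gaussian matrices, see Vershynin [2012].

**Trick 12** (Nets)**.**
*The unit ball and the unit sphere of $\mathbb R^p$ each contain a $\delta$-net of at most $(1+2/\delta)^p$ points. If $O$ is symmetric, then $\|O\|\le2\max_\lambda|\lambda^\top O\lambda|$, where $\lambda$ ranges over a $1/4$-net of the sphere.*

**Trick 13** (Gaussian tails)**.**

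- *The quantity $(te^{1-t})^{p/2}$ bounds $\Pr[\chi_p^2\le tp]$ for $0<t<1$, and bounds $\Pr[\chi_p^2\ge tp]$ for $t>1$.*
- *A $k\times D$ matrix $A$ with independent $\mathcal N(0,1/D)$ entries satisfies $\Pr[\|A\|>1+\sqrt{k/D}+t]\le e^{-Dt^2/2}$.*
- *Suppose that a martingale $T_j$ starts at zero and has conditionally Gaussian increments, with variances bounded by constants whose sum is $v$. Then $\Pr[\max_j|T_j|>t]\le2e^{-t^2/(2v)}$.*

**Trick 14** (Adaptive products)**.**
*Let $A$ have independent $\mathcal N(0,1/D)$ entries. Reveal finitely many products $Az$ and $A^\top g$, choosing each vector as a function of the earlier answers. Let $Z$ and $\Gamma$ be the spans of the vectors $z$ and $g$. Given this history, the block of $A$ from $Z^\perp$ to $\Gamma^\perp$ has independent $\mathcal N(0,1/D)$ entries, in any orthonormal bases determined by the history.*

This follows by induction on the number of products. After a rotation determined by the history, a new product reveals at most one row or one column of the unexplored block, and the other entries are independent of it.
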